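# A SHORT PROOF OF SURE SCREENING FOR HYBRID DENOISING-SCREENING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hybrid denoising-screening (HDS) selects features from contaminated data by alternately discarding large residuals and hard thresholding the coefficients. Wang, Lai, Xu and Li established geometric convergence and sure screening for HDS with one thresholding step per iteration. We give a short, self-contained proof of both results in their setting. This consists of a Gaussian linear model mixed with contamination, bounded features, local stability and convexity of the population loss, a given initial value near the truth and, for screening, growth conditions on the dimension and signals. A counting argument handles thresholding, and an inequality among four real numbers handles trimming. The proof allows all iterations to use the same sample, and several side conditions of the original convergence theorem become unnecessary.

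*Key words and phrases:* Contaminated data, contraction inequality, iterative hard thresholding, least trimmed squares, sure screening property.

## 1. Introduction

Feature screening reduces a regression with very many covariates to one of manageable size. Its basic guarantee, due to Fan and Lv (2008), is that all relevant features survive with probability tending to one. Xu and Chen (2014) obtained this guarantee for a joint method based on iterative hard thresholding (IHT). For contaminated data, a classical remedy is to fit only the smallest residuals (Rousseeuw and Leroy, 1987). Bhatia et al. (2015) and Shen and Sanghavi (2019) analyzed iterative versions of this idea. Wang, Lai, Xu and Li (in press; hereafter WLXL) combined the two operations in hybrid denoising-screening (HDS). Their main result is its sure screening property (their Theorem 5), which rests on a geometric error bound (their Theorem 4).

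WLXL follow the population-to-sample strategy of Balakrishnan et al. (2017). Their bound and its side conditions have the form of those of Wang et al. (2014) for the truncated EM algorithm. That route has two complications. First, it controls truncation relative to the length of the true coefficient vector, so several extra conditions must be carried through the induction. Second, Wang et al. (2014) use a fresh subsample at each iteration, whereas HDS reuses its sample. A concentration bound at a fixed parameter therefore does not apply to the HDS iterates, and the trimmed gradient is discontinuous in the parameter.

In this paper, we prove both theorems under the conditions of WLXL, which are recalled in Section 3, by treating each complication with one elementary inequality. For truncation, we compare the missed relevant coordinates with the retained irrelevant ones. For trimming, we place a single Lipschitz function between the sample gradient and the population gradient at a nearby point. The error then obeys a linear recursion. No covering numbers, VC theory or restricted eigenvalue bounds for the sample are needed. We have not examined the detailed proofs in the supplement of WLXL, so our comparisons refer to the account in their main text.

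Several ingredients come from earlier work. The population contraction is that of Balakrishnan et al. (2017). The truncation bound is a variant of those of Jain et al. (2014) and Shen and Li (2018), whose averaging argument we use. Our Lipschitz function is suggested by the variational formula for tail means of Rockafellar and Uryasev (2000). Davis and Drusvyatskiy (2022) deduced closeness of subgradients at nearby points from closeness of function values. The use of contraction over an $\ell_1$ ball is standard; see van de Geer (2008). What we add is the two-sided inequality of Lemma 3 and its use for HDS.

Section 2 describes the model and the algorithm. Section 3 states the two theorems and compares them with those of WLXL. Section 4 concludes, and the supplementary material that follows it contains the complete proofs.

## 2. Methodology

### 2.1 Model and Problem Setup

As in Section 3 of WLXL, let $\{y_i,x_i\}_{i=1}^n$ be independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$ with conditional density

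$$f(y|x)=\pi_1f_1(y|x)+\pi_0f_0(y|x),\qquad \pi_1=1-\pi_0>0 .$$

Here $f_1$ is the $N(x^{\rm T}\beta^*,\sigma^2)$ density and $f_0$ is an unspecified density. The relevant features form the set $\mathcal M=\{j:\beta_j^*\ne0\}$, of size $m\ge1$.

Fix $\rho\in(0,1)$. Let $\nu_\rho(\beta)$ be the $\rho$th quantile of $|y-x^{\rm T}\beta|$, which is unique because $f>0$, and put $\nu^*=\nu_\rho(\beta^*)$. The population loss is

$$G_\rho(\beta|\beta')=E\big[I\{|y-x^{\rm T}\beta'|\le\nu_\rho(\beta')\}(y-x^{\rm T}\beta)^2\big].$$

Its gradient $\nabla G_\rho$ is always taken in the first argument.

### 2.2 Algorithm

Let $L=\lceil n\rho\rceil$ and $m<K<p$. The operator $H(\cdot\,;K)$ keeps the $K$ entries of largest magnitude and sets the others to zero. Given $\beta^{(t)}$, set $v_i^{(t+1)}=1$ for the $L$ observations with the smallest $|y_i-x_i^{\rm T}\beta^{(t)}|$, and $v_i^{(t+1)}=0$ otherwise. Ties may be broken by any rule. The update in Theorems 4 and 5 of WLXL is

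$$\beta^{(t+1)}=H\Big(\beta^{(t)}+\frac{2\eta}{n}\sum_{i=1}^n v_i^{(t+1)}(y_i-x_i^{\rm T}\beta^{(t)})x_i;\,K\Big),\tag{2.1}$$

where $\eta$ is the stepsize, written $1/u$ there. The retained set is $\mathcal M^{(t)}=\{j:\beta_j^{(t)}\neq0\}$.

## 3. Theoretical Properties

Let $\mathcal B(R;\beta^*)$ be the closed Euclidean ball of radius $R>0$ about $\beta^*$. We use the following conditions from WLXL.

**C0** The vector $\beta^*$ minimizes $G_\rho(\cdot|\beta^*)$ subject to $\|\beta\|_0\le K$.

**C1** For all $\beta\in\mathcal B(R;\beta^*)$, $\|\nabla G_\rho(\beta|\beta)-\nabla G_\rho(\beta|\beta^*)\|_2\le C_1\|\beta-\beta^*\|_2$.

**C2** On $\mathcal B(R;\beta^*)$, the function $G_\rho(\cdot|\beta^*)$ is $C_2$-smooth and $C_3$-strongly convex.

**C3** $\|x\|_\infty\le d$.

**C4** For constants $\omega_1,\omega_2,\omega_3,\tau_1,\tau_3>0$, $\tau_2>-\tau_1$ and $0\le a<1$,

$$\omega_1n^{-\tau_1}\le\min_{j\in\mathcal M}|\beta_j^*|\le\|\beta^*\|_2\le\omega_2n^{\tau_2},\qquad K\le\omega_3n^{\tau_3},\qquad \log p=O(n^a).$$

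Condition C0 spells out the assumption $\beta^*\in\Theta_\rho$ of WLXL, namely that $\beta^*$ is a limiting, or fixed, point of the population update. The quantities $\rho,\pi_1,\sigma,\nu^*,d,C_1,C_2,C_3$ are fixed as $n$ grows. The constants $q,c,A,A_0,A_1$ below depend only on them, and not on $n,p,K$ or $R$. Define

$$\varrho=1-\frac{2(C_3-C_1)}{C_2+C_3}.$$

We assume $\varrho\in(0,1)$. Theorem 4 of WLXL prints this hypothesis with denominator $C_1+C_2$, and that version implies ours.

**Theorem 1.** *Assume Conditions C0–C3, $\varrho\in(0,1)$, $\eta=2/(C_2+C_3)$ and $K\ge16m/(1/\varrho-1)^2$. Let $\beta^{(0)}\in\mathcal B(R;\beta^*)$ be a given point with $\|\beta^{(0)}\|_0\le K$. There are constants $q\in(0,\sqrt\varrho)$ and $c>0$ with the following property. If $0<\sqrt K\epsilon\le(1-\sqrt\varrho)R$ and $t\geq 1$, then*

$$\|\beta^{(t)}-\beta^*\|_2\le q^tR+\frac{\sqrt K\epsilon}{1-q}\tag{3.1}$$

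*with probability at least $1-t\delta$, where $\delta=11p\exp\{-cn\min(\epsilon^2,1/K)\}$.*

Theorem 1 contains Theorem 4 of WLXL. Their conditions (3.15) and (3.16) imply our conditions on $K$ and $\epsilon$. Their error bound is

$$\varrho^{t/2}R+\frac{\{\sqrt K+C'\sqrt{m/(1-\kappa)}\}\epsilon}{1-\sqrt\varrho},$$

which exceeds the right side of (3.1). We do not need their relation $R=\kappa\|\beta^*\|_2$, the terms involving $\kappa$ in (3.15) and (3.16), or their lower bound on $n$.

Their failure probability has $\log\delta=O(-cn\epsilon^2+\log p)$, with an unspecified constant $c$. Since $\sqrt K\epsilon\le R$, ours satisfies

$$\log\delta\le-\frac{cn\epsilon^2}{\max(1,R^2)}+\log(11p),$$

and the denominator can be dropped when $\sqrt K\epsilon\le1$. For larger $\epsilon$, some dependence on $R$ is unavoidable whenever C1 holds on all of $\mathbb R^p$ and $P(x=0)>0$. Indeed, the iterates then stay at $\beta^{(0)}$ with probability at least $P(x=0)^n$, however large $R$ is.

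The next result is Theorem 5 of WLXL.

**Theorem 2.** *In the setting of Theorem 1, let $R=\kappa\|\beta^*\|_2$ for a fixed $\kappa\in(0,1)$. Assume Condition C4 with $(a+\tau_3)/2+\tau_1<1/2$. Fix $\omega>0$ and a positive integer $T$, and let $t_0=\lceil2\log_\varrho(\omega n^{-\tau_1-\tau_2})\rceil$. Then*

$$\lim_{n\to\infty}P\big(\mathcal M\subset\mathcal M^{(t)}\text{ for all }t=t_0,\dots,t_0+T\big)=1 .$$

The $t_0$ of WLXL corresponds to a particular value of $\omega$. Theorem 2 covers their whole range of exponents, including the case where $R$ grows with $n$.

**Remark 1.** Both theorems also hold for a data-dependent $K$-sparse initial value, provided that it lies in the smaller ball of radius $(1-\sqrt\varrho+q)R$. This is shown at the end of Section S3.

## 4. Concluding Remarks

We have derived the convergence and sure screening of HDS from two elementary inequalities and standard concentration bounds. Lemma 3 is needed only because the sample is reused. It compares the sample gradient with the population gradient at a slightly shifted point, and Condition C1 makes the shift harmless. Like the theorems of WLXL, our results are local and concern one thresholding step per iteration. They do not address how to find a good initial value or how to verify C1 for a given contamination.

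## Supplementary Material

### S1 Notation and Standard Inequalities

Write $E_n$ for the sample average. Parameters are held fixed under $E$, even when data-dependent values are substituted afterwards. For $h\in\mathbb R^p$, let

$$r_h=y-x^{\rm T}(\beta^*+h),\qquad \nu_h=\nu_\rho(\beta^*+h),\qquad v_h=I(|r_h|\le\nu_h).$$

Let $\hat\nu_h$ be the $L$th smallest $|r_h|$ in the sample, which is its empirical $\rho$th quantile. Let $\hat v_h$ indicate the $L$ selected observations. Thus $Ev_h=\rho$ and $E_n\hat v_h=L/n$. Put

$$g(h)=-2E(v_hr_hx),\qquad \hat g(h)=-2E_n(\hat v_hr_hx).$$

With $h_t=\beta^{(t)}-\beta^*$, the update (2.1) reads $\beta^{(t+1)}=H(\beta^*+h_t-\eta\hat g(h_t);K)$. We use the norm

$$\|z\|_{(2K)}=\max\{w^{\rm T}z:\|w\|_2=1,\ \|w\|_0\le2K\}\le\min\{\|z\|_2,\sqrt{2K}\|z\|_\infty\}.$$

Owing to the Gaussian component, the conditional density of $|r_0|$ given $x$ is at least

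$$b=2\pi_1(2\pi\sigma^2)^{-1/2}\exp\{-2(\nu^*/\sigma)^2\}\quad\text{on }[0,2\nu^*].\tag{S.1}$$

Throughout, $\lambda\ge\sqrt{2\log(2p)/n}$, so that $\lambda\geq n^{-1/2}\geq n^{-1}$, and $\delta_0=\exp(-n\lambda^2/2)$. The symbols $\xi_i,\xi_{ij}$ denote independent random signs. We quote the following facts. The first three are in Boucheron et al. (2013), and the last is from Maurer (2016).

- *Hoeffding.* If $|\phi|\le1$, then $|(E_n-E)\phi|\le\lambda$ except with probability $2\delta_0$.
- *Bounded differences.* If changing one observation changes $Z$ by at most $\ell/n$, then $Z\le EZ+\ell\lambda/2$ except with probability $\delta_0$.
- *Symmetrization and maximal inequality.* We have $E\sup_\phi(E_n-E)\phi\le2E\sup_\phi n^{-1}\sum_i\xi_i\phi(y_i,x_i)$. Under C3, $E\|n^{-1}\sum_i\xi_ix_i\|_\infty\le d\sqrt{2\log(2p)/n}$.
- *Contraction.* If $\phi_1,\dots,\phi_n$ are $M$-Lipschitz on a subset of Euclidean $\mathbb R^4$, and $(u_1,\dots,u_n)$ ranges over a set of $n$-tuples of its points, then $E\sup\sum_i\xi_i\phi_i(u_i)\le\sqrt2M\,E\sup\sum_{i,j}\xi_{ij}u_{ij}$.

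### S2 Lemmas

We work under the assumptions of Theorem 1. The first three lemmas do not involve the sample.

**Lemma 1.** *For every $z\in\mathbb R^p$, $\|H(\beta^*+z;K)-\beta^*\|_2\le(1+\sqrt{m/K})\|z\|_{(2K)}$.*

*Proof.* Let $w=\beta^*+z$, let $S$ be the set of $K$ kept indices, and let $j=|\mathcal M\setminus S|\le m$. On the $K-m+j$ indices of $S\setminus\mathcal M$, we have $w=z$, and these entries dominate those of $w$ on $\mathcal M\setminus S$ in magnitude. Hence

$$\|w_{\mathcal M\setminus S}\|_2^2\le\frac{j}{K-m+j}\|z_{S\setminus\mathcal M}\|_2^2\le\frac mK\|z\|_{(2K)}^2 .$$

The claim follows from $H(w;K)-\beta^*=z_{S\cup\mathcal M}-w_{\mathcal M\setminus S}$ and $|S\cup\mathcal M|\le2K$. ∎

**Lemma 2.** *If $\|h\|_2\le R$, then $\|h-\eta g(h)\|_2\le\varrho\|h\|_2$. For every $h$, $E(x^{\rm T}h)^2\le\Lambda\|h\|_2^2$, where $\Lambda=C_2/(2b\nu^*)$.*

*Proof.* The function $G_\rho(\cdot|\beta^*)$ is quadratic with Hessian $W=2E(v_0xx^{\rm T})$, whose eigenvalues lie in $[C_3,C_2]$ by C2. As $m<K$, changing any one coordinate of $\beta^*$ keeps it $K$-sparse. So the gradient vanishes at $\beta^*$ by C0, and $\nabla G_\rho(\beta^*+h|\beta^*)=Wh$. By C1,

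$$\|h-\eta g(h)\|_2\le\|h-\eta Wh\|_2+\eta C_1\|h\|_2\le\frac{C_2-C_3+2C_1}{C_2+C_3}\|h\|_2=\varrho\|h\|_2 .$$

By (S.1), $E(v_0|x)\ge b\nu^*$. Hence $2b\nu^*E(x^{\rm T}h)^2\le h^{\rm T}Wh\le C_2\|h\|_2^2$. ∎

**Lemma 3.** *For $r,s\in\mathbb R$ and $\nu,\nu'\in[0,B]$, define*

$$\Psi(r,s,\nu,\nu')=\min(r^2,\nu^2)-\min\{(r-s)^2,\nu'^2\}+\min(s^2,3B|s|).$$

*Let $v\in\{0,1\}$ equal $1$ if $|r|<\nu$ and $0$ if $|r|>\nu$, and let $v'=I(|r-s|\le\nu')$. Then*

$$2vrs+(1-v)(\nu^2-\nu'^2)\ \le\ \Psi\ \le\ 2v'(r-s)s+2s^2+(1-v')(\nu^2-\nu'^2).\tag{S.2}$$

*Moreover, $\Psi$ is $10B$-Lipschitz, and $\Psi(r,0,\nu,\nu)=0$.*

*Proof.* If $v=0$, then $\Psi\ge\nu^2-\nu'^2$. If $v=1$ and $|s|\le3B$, then $\Psi\ge r^2-(r-s)^2+s^2=2rs$. If $v=1$ and $|s|>3B$, then $\Psi\ge3B|s|-B^2\ge2B|s|\ge2rs$. This proves the lower bound.

If $v'=1$, then $\Psi\le r^2-(r-s)^2+s^2=2(r-s)s+2s^2$. If $v'=0$, then $\Psi\le\nu^2-\nu'^2+s^2$. This proves the upper bound.

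The Lipschitz constants in the four variables are at most $4B,8B,2B,2B$, and $4^2+8^2+2^2+2^2<10^2$. ∎

The next two lemmas are routine concentration estimates.

**Lemma 4.** *Suppose that $d\|h\|_1\le D$ on $\mathcal H\subset\mathbb R^p$, and that $\nu^*\in J\subset[\nu^*-D,\nu^*+D]$. For each $r$, let $\phi(r;\cdot)$ be $M$-Lipschitz on $\mathbb R^2\times J^2$ and vanish at $(0,0,\nu^*,\nu^*)$. Except with probability $\delta_0$,*

$$Z=\sup_{h,k\in\mathcal H;\ \nu,\nu'\in J}(E_n-E)\,\phi(r_0;x^{\rm T}h,x^{\rm T}k,\nu,\nu')\le14MD\lambda .$$

*Proof.* As $|\phi|\le2MD$, bounded differences give $Z\le EZ+2MD\lambda$ except with probability $\delta_0$. By symmetrization and contraction,

$$EZ\le2\sqrt2M\Big\{\frac{2D}{d}E\Big\|\frac1n\sum_i\xi_ix_i\Big\|_\infty+2D\,E\Big|\frac1n\sum_i\xi_i\Big|\Big\}\le8\sqrt2MD\lambda .\qquad∎$$

**Lemma 5.** *There is a constant $A_1\ge\max(1,4d)$ with the following property. Let $\lambda\le\min\{\Delta,1/(A_1\sqrt K)\}$, and put*

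$$\mathcal H=\{h:\|h\|_0\le4K,\ \|h\|_2\le2\Delta\},\qquad B=A_1(1+\Delta),\qquad D=A_1\sqrt K\Delta .$$

*Except with probability $7\delta_0$, both $\nu_h$ and $\hat\nu_h$ lie in $J=[0,B]\cap[\nu^*-D,\nu^*+D]$ for all $h\in\mathcal H$.*

*Proof.* Take $A_1\geq 2/(b\nu^*)$, so that $2\lambda/b\le\nu^*$. Apply Hoeffding's inequality to the distribution function of $|r_0|$ at the three points $\nu^*\pm2\lambda/b$ and $2\nu^*$. By (S.1), except with probability $6\delta_0$,

$$|\hat\nu_0-\nu^*|\le2\lambda/b,\qquad E_nI(|r_0|\le2\nu^*)\ge\rho+b\nu^*/2 .$$

The second inequality also holds for $E$. On $\mathcal H$, we have $|r_h-r_0|\le d\|h\|_1\le4d\sqrt K\Delta$, and quantiles move by no more than this amount. So $\nu_h$ and $\hat\nu_h$ are within $(4d+2/b)\sqrt K\Delta$ of $\nu^*$.

Next apply Lemma 4 to $|x^{\rm T}h|$, with $4d\sqrt K\Delta$ in place of $D$, and use Lemma 2 and $\sqrt K\lambda\le1$. Except with probability $\delta_0$, both $E|x^{\rm T}h|$ and $E_n|x^{\rm T}h|$ are at most $A_0\Delta$ on $\mathcal H$, where $A_0=2\sqrt\Lambda+56d$. By Markov's inequality, the set $\{|x^{\rm T}h|>2A_0\Delta/(b\nu^*)\}$ has population and sample mass at most $b\nu^*/2$. Therefore $\nu_h$ and $\hat\nu_h$ are at most $2\nu^*+2A_0\Delta/(b\nu^*)$. Both conclusions follow for large enough $A_1$. ∎

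We can now bound one gradient step.

**Lemma 6.** *There is a constant $A\ge1$ with the following property. Let $0<\gamma\le1$ and $\lambda\le\min\{\Delta,1/(A\sqrt K)\}$. For $h$ with $\|h\|_0\le2K$ and $\|h\|_2\le\Delta$, consider the inequality*

$$\|h-\eta\hat g(h)\|_{(2K)}\le(\varrho+A\gamma)\Delta+A\gamma^{-1}(1+\Delta)\sqrt K\lambda .\tag{S.3}$$

*(a) If $\Delta\le R$, then (S.3) holds for any one given $h$, except with probability $11p\delta_0$.*

*(b) If $(1+\gamma)\Delta\le R$, then (S.3) holds for all such $h$ simultaneously, except with probability $11p\delta_0$.*

*Proof.* Take $A\ge A_1$, and work on the event of Lemma 5.

(a) Apply Hoeffding's inequality to $v_h$ and to the $p$ coordinates of $v_hr_hx/(\nu_hd)$, at a total cost of $2(p+1)\delta_0$. The observations selected by $v_h$ and by $\hat v_h$ form nested sets. Hence $E_n|\hat v_h-v_h|=|L/n-E_nv_h|\le2\lambda$. Since $|r_h|\le B$ on both sets,

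$$\|\hat g(h)-g(h)\|_\infty\le2\|(E_n-E)(v_hr_hx)\|_\infty+2Bd\,E_n|\hat v_h-v_h|\le6Bd\lambda .$$

Lemma 2 now bounds the left side of (S.3) by $\varrho\Delta+6\eta dB\sqrt{2K}\lambda$, which suffices for large $A$. The failure probability is at most $(2p+9)\delta_0\le 11p\delta_0$.

(b) By Lemmas 3 and 4, except with further probability $\delta_0$,

$$(E_n-E)\Psi(r_h,x^{\rm T}k,\nu,\nu')\le140BD\lambda\quad\text{for all }h,k\in\mathcal H,\ \nu,\nu'\in J.$$

Let $w$ be any $2K$-sparse unit vector and put $k=\gamma\Delta w$. Then $h,k,h+k\in\mathcal H$ and $\|h+k\|_2\le R$. Use (S.2) with

$$r=r_h,\qquad s=x^{\rm T}k,\qquad \nu=\hat\nu_h,\qquad \nu'=\nu_{h+k},$$

so that $r-s=r_{h+k}$ and $v'=v_{h+k}$. Average its lower bound over the sample, with $v=\hat v_h$, and its upper bound over the population. This gives

$$\begin{aligned}E_n\Psi&\ge-k^{\rm T}\hat g(h)+(1-L/n)(\nu^2-\nu'^2),\\ E\Psi&\le-k^{\rm T}g(h+k)+2\Lambda\|k\|_2^2+(1-\rho)(\nu^2-\nu'^2).\end{aligned}$$

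Subtract, and use $0\le L/n-\rho\le\lambda$ and $|\nu^2-\nu'^2|\le4BD$, to obtain

$$k^{\rm T}\{g(h+k)-\hat g(h)\}\le2\Lambda\gamma^2\Delta^2+144BD\lambda .$$

We divide this by $\gamma\Delta$ and apply Lemma 2 at $h+k$:

$$\begin{aligned}w^{\rm T}\{h-\eta\hat g(h)\}&=w^{\rm T}\{h+k-\eta g(h+k)\}-\gamma\Delta+\eta w^{\rm T}\{g(h+k)-\hat g(h)\}\\&\le\varrho(1+\gamma)\Delta-\gamma\Delta+2\eta\Lambda\gamma\Delta+144\eta A_1^2\gamma^{-1}(1+\Delta)\sqrt K\lambda .\end{aligned}$$

The first two terms sum to at most $\varrho\Delta$. Maximizing over $w$ proves (S.3) for large $A$. ∎

### S3 Proof of Theorem 1

Let $\theta=\sqrt{m/K}$. By assumption, $\theta\le1$ and $\theta\le(1/\varrho-1)/4$. Hence

$$\{(1+\theta)\varrho\}^2\le(1+3\theta)\varrho^2\le\varrho(3+\varrho)/4=:q_0^2<\varrho .$$

With $A$ from Lemma 6, set

$$\alpha=\frac{\sqrt\varrho-q_0}{2},\qquad q=q_0+\alpha,\qquad\gamma=\frac{\alpha}{4A},\qquad\lambda=\gamma^2\min(\epsilon,K^{-1/2}),\qquad c=\frac{\gamma^4}2 .$$

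Then $\delta=11p\delta_0$. We may assume $\lambda\ge\sqrt{2\log(2p)/n}$, since otherwise $\delta>1$.

Define nonrandom radii by $R_0=R$ and $R_{t+1}=qR_t+\sqrt K\epsilon$. If $R_t\le R$, then

$$R_{t+1}\le(q+1-\sqrt\varrho)R=(1-\alpha)R .$$

As $\gamma\le\alpha$, it follows that $(1+\gamma)R_t\le R$ for all $t\ge1$. Also $\lambda\le\min\{R_t,1/(A\sqrt K)\}$ for all $t\geq0$.

Apply Lemma 6(a) to $h_0$ with $\Delta=R_0$, and Lemma 6(b) with $\Delta=R_j$ for $j=1,\dots,t-1$. All $t$ conclusions hold with probability at least $1-t\delta$. On this event, suppose $\|h_j\|_2\le R_j$ for some $j<t$. Since $h_j$ is $2K$-sparse, Lemma 1 and (S.3) give

$$\|h_{j+1}\|_2\le q_0R_j+\frac\alpha2R_j+\frac\alpha2(1+R_j)\min(\sqrt K\epsilon,1)\le qR_j+\sqrt K\epsilon=R_{j+1}.$$

By induction, $\|h_j\|_2\le R_j\le q^jR+\sqrt K\epsilon/(1-q)$ for all $j\le t$. ∎

For Remark 1, start instead from $R_0=(1-\alpha)R=(1-\sqrt\varrho+q)R$, and use Lemma 6(b) at the first step as well.

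### S4 Proof of Theorem 2

Choose $\zeta\in(\tau_3/2+\tau_1,(1-a)/2)$ and put $\epsilon=n^{-\zeta}$. By C4, $\sqrt K\epsilon=o(n^{-\tau_1})$, while $R\ge\kappa\omega_1n^{-\tau_1}$. So for large $n$, Theorem 1 applies and $\sqrt K\epsilon\le1$, which gives $\delta=11p\exp(-cn^{1-2\zeta})$. Since $1-2\zeta>a$ and $t_0=O(\log n)$, we have $(t_0+T)\delta\to0$.

As $\tau_1+\tau_2>0$, we also have $t_0\to\infty$. Therefore, for $t\ge t_0$,

$$q^tR\le(q/\sqrt\varrho)^{t_0}\varrho^{t_0/2}\kappa\omega_2n^{\tau_2}\le(q/\sqrt\varrho)^{t_0}\omega\kappa\omega_2n^{-\tau_1}=o(n^{-\tau_1}).$$

Thus, with probability tending to one,

$$\|\beta^{(t)}-\beta^*\|_2<\omega_1n^{-\tau_1}\le\min_{j\in\mathcal M}|\beta_j^*|\qquad\text{for all }t=t_0,\dots,t_0+T .$$

On this event, $\beta_j^{(t)}\ne0$ for every $j\in\mathcal M$. ∎

## References

Balakrishnan, S., M. J. Wainwright, and B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *The Annals of Statistics 45*(1), 77–120.

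Bhatia, K., P. Jain, and P. Kar (2015). Robust regression via hard thresholding. *arXiv:1506.02428*.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Davis, D. and D. Drusvyatskiy (2022). Graphical convergence of subgradients in nonconvex optimization and learning. *Mathematics of Operations Research 47*(1), 209–231.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B 70*(5), 849–911.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems 27*.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, pp. 3–17. Springer. arXiv:1605.00251.

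Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk 2*(3), 21–41.

Rousseeuw, P. J. and A. M. Leroy (1987). *Robust Regression and Outlier Detection*. John Wiley & Sons.

Shen, J. and P. Li (2018). A tight bound of hard thresholding. *Journal of Machine Learning Research 18*(208), 1–42.

Shen, Y. and S. Sanghavi (2019). Iterative least trimmed squares for mixed linear regression. *arXiv:1902.03653*.

van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. *The Annals of Statistics 36*(2), 614–645.

Wang, L., P. Lai, C. Xu, and X. Li (in press). Hybrid denoising-screening for high-dimensional contaminated data. *Statistica Sinica*. doi:10.5705/ss.202024.0248.

Wang, Z., Q. Gu, Y. Ning, and H. Liu (2014). High dimensional expectation-maximization algorithm: Statistical optimization and asymptotic normality. *arXiv:1412.8729*.

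Xu, C. and J. Chen (2014). The sparse MLE for ultrahigh-dimensional feature screening. *Journal of the American Statistical Association 109*(507), 1257–1269.
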